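# Learning from Demonstrations: The Exact Worth of Estimating a Reward on Garnet Problems with Large Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piot, Geist and Pietquin observed on random Markov Decision Processes (Garnets) that the advantage of Inverse Reinforcement Learning (IRL) over classification depends on the shape of the reward, and they asked for a proof. This paper computes the advantage exactly when the number of states $S$ and the branching factor $B\le\log S$ tend to infinity, with a fixed number of actions and a fixed discount. The dynamics is known, and an optimal expert is observed on a uniformly random fraction of the states. The reward, of known law, is the sum of an i.i.d. sub-Gaussian state term and an i.i.d. Gaussian state-action term. For all but countably many fractions, the best achievable expected value is given by a one-dimensional minimization, for the original as well as for perturbed dynamics. Classification is asymptotically optimal when the state term is absent. IRL is strictly better when this term has a non-vanishing share in the action values and a positive fraction of the states is unobserved. For sufficiently sparse two-valued state-only rewards, its performance jumps to the optimum at an explicit threshold. The results concern information, not running time.

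## 1 Introduction

An apprentice who observes an expert can copy the observed actions with a classifier, which is the simplest form of Apprenticeship Learning (AL). It can also estimate a reward and optimize it, which is Inverse Reinforcement Learning (IRL) [15]. Piot, Geist and Pietquin [16] compared the two methods on Garnet problems [1]. Classification won when each state-action pair had an independent Gaussian reward. IRL won when the reward was sparse or depended only on the state, and its lead grew when the dynamics was perturbed. The authors conjectured that the deciding factor is how much the choice of an action depends on the future, and left the theory open.

Much has been proved since about worst-case rates, for tabular problems [17,18], policy classes [6] and reward classes [10,20]. These bounds depend on the size of a class and hold up to constant or logarithmic factors. A dense state reward has about as many parameters as a tabular policy, so they do not explain the observations of [16]. State-only rewards are also known to be identifiable and transferable under suitable conditions [4,7], but from the exact action probabilities of an entropy-regularized expert. Here, the apprentice sees one optimal action in some of the states.

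First, we compute the limiting performance of classification and of the best possible apprentice, which is an IRL method, on Garnets with a large branching factor (Sec. 3). The upper and lower bounds match, constants included. Then, we read from the formula how the shape of the reward matters (Sec. 4). This confirms the conjecture of [16] in our regime and reveals a phase transition. Finally, we obtain the corresponding formula for perturbed dynamics (Sec. 5). To our knowledge, these are the first exact optimal learning curves for imitation and reward transfer on Garnets. All proofs are in the appendix.

## 2 Background and Notations

### 2.1 General Notations

The Euclidean norm is written $|\cdot|$, and $\nu$ is the uniform distribution on the states. Entropy and mutual information are written $H$ and $I$, with natural logarithms. For $A\ge2$ independent standard Gaussian variables $Z_a$, we put
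$$e_A=\mathbb E\max_a Z_a,\qquad c_A=\frac{A}{A-1}\,e_A^2 .$$

### 2.2 Garnet Problems

A Garnet has $S$ states, $A$ actions and a branching factor $B$. Independently for each pair $(s,a)$, the distribution $P(\cdot|s,a)$ is supported on $B$ states drawn uniformly without replacement. Its weights are the spacings of $B-1$ uniform points of $[0,1]$. The expected sum of their squares is $b=2/(B+1)$. For a discount $\gamma\in(0,1)$, the value of a stationary policy is $v^\pi=(I-\gamma P_\pi)^{-1}R_\pi$, and $v^*$ is the optimal value.

Let $\mu$ be a sub-Gaussian law with mean 0 and variance 1, and let $\kappa\in[0,1]$. The reward is
$$R(s,a)=\frac{\sqrt\kappa}{\gamma\sqrt b}\,U(s)+\sqrt{1-\kappa}\,W(s,a),$$
where the $U(s)\sim\mu$, the $W(s,a)\sim\mathcal N(0,1)$ and $P$ are independent. The overall scale of $R$ is irrelevant. Thus $\kappa=0$ is the normally distributed reward of [16], and $\kappa=1$ with Gaussian $\mu$ is its state-only reward. With this normalization, $\kappa$ is asymptotically the share of the variance between action values that comes from future rewards.

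### 2.3 AL and IRL

The expert $\pi_E$ is a deterministic optimal policy, with ties broken uniformly at random. The data set $D$ contains $(s,\pi_E(s))$ for a uniformly random set of $n$ states. Throughout the paper, $A,\gamma,\kappa,\mu$ are fixed and known, and
$$S\to\infty,\qquad B\to\infty,\qquad B\le\log S,\qquad n/S\to p\in(0,1].\tag{1}$$
Drawing $\alpha S$ independent uniform states corresponds to $p=1-e^{-\alpha}$.

An apprentice maps $(P,D)$ to a stationary, possibly randomized, policy $\hat\pi$. Its *score* is
$$G=\frac{\mathbb E[\nu^Tv^{\hat\pi}]}{\mathbb E[\nu^Tv^*]} .$$
The random policy scores 0 and the expert scores 1. The loss $1-G$ is the criterion of [16], with numerator and denominator averaged separately.

We call *classifier* any apprentice that uses only $D$. Let $G_C$ be the best score of a classifier, and $G^*$ the best score of any apprentice. As values are linear in the reward, $G^*$ is attained by optimizing the estimate $\mathbb E[R|P,D]$, that is, by Bayesian IRL [19].

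## 3 Theoretical Study

### 3.1 A Scalar Potential

The answer involves two functions on $[0,1]$. The first one depends only on the law of the reward. With $U_0\sim\mu$ and an independent $N\sim\mathcal N(0,1)$, let
$$i(r)=I(U_0;\sqrt r\,U_0+N),\qquad J(q)=\sup_{r\ge0}\Big\{i(r)-\frac{r(1-q)}2\Big\}.$$
For Gaussian $\mu$, $J(q)=-\frac12\log(1-q)-\frac q2$.

The second one depends only on the number of actions. With independent $Z,\xi\sim\mathcal N(0,I_A)$, let
$$h(t)=H\Big(\operatorname*{argmax}_a\,(\sqrt t\,Z_a+\sqrt{1-t}\,\xi_a)\;\Big|\;Z\Big).$$
This is the uncertainty about the best action when a share $t$ of the variance of the action values is known. It decreases from $\log A$ to 0. We define
$$\Phi_p(q)=J(q)+p\,h(\kappa q).$$
We call $p$ *regular* if $\Phi_p$ has a unique minimizer on $[0,1]$, which is then written $q^*$.

### 3.2 The Learning Curves

**Theorem 1.** *All but countably many $p$ are regular. Under (1), $G_C\to p$. If $p$ is regular, then*
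$$G^*\to p+(1-p)\sqrt{\kappa q^*},\qquad \frac1S\,\mathbb E\big|U-\mathbb E[U|P,D]\big|^2\to1-q^* .$$

So, in the limit, estimating the reward multiplies the loss of classification by $1-\sqrt{\kappa q^*}$, and no method does better. The factor $\kappa$ measures how much the future matters. The factor $q^*$ measures how much of the state reward the demonstrations reveal.

### 3.3 Relation to High-Dimensional Inference

The proof reduces the Bellman equation to an inference problem in which each label is the largest of $A$ sparse linear forms of $U$, up to noise. For $A=2$, $\Phi_p$ is the potential of the teacher-student perceptron. Barbier et al. [2] proved that formula for dense designs and labels depending on a single linear form. Here, the design is sparse, $A$ is arbitrary, and the labels are coupled through the optimal value function. We also need the quality of decisions in other dynamics.

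Several ideas are borrowed. Lemma 6 is a discrete form of adaptive interpolation [2] and of the Hamilton–Jacobi method [14]. The convexity argument of Lemma 3 follows [2], and Lemma 4 uses stochastic localization [5]. The large-degree limit of a sparse design appears in [13].

## 4 The Shape of the Reward

### 4.1 State-Action Versus State-Only Rewards

**Corollary 1.** *Assume (1) with $p$ regular, and put $x=\kappa p\,c_A$.*

*(a) If $\kappa=0$, then $G^*-G_C\to0$.*

*(b) For every $\mu$, $q^*\ge x/(1+x)$. Hence $\lim(G^*-G_C)>0$ whenever $\kappa>0$ and $p<1$.*

*(c) The Gaussian law is the least favorable to IRL: $q^*$ is at least as large as every minimizer of the Gaussian potential with the same $A,\kappa,p$.*

By (a), in this regime no IRL algorithm can beat classification on the normally distributed reward of [16]. For a state-only reward, a classifier needs $p=g$ to reach a score $g$. By (b), IRL reaches it for every regular $p\ge g^2/((1-g^2)c_A)$. The saving is quadratic for small $g$, and it grows with $c_A\sim2\log A$.

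### 4.2 Sparse State Rewards

**Corollary 2.** *Let $\kappa=1$, and let $\mu$ be the standardized Bernoulli law of parameter $\theta\in(0,1/2]$, with entropy $H_\theta$. Then*
$$p_c=\sup_{0\le q<1}\frac{H_\theta-J(q)}{h(q)}$$
*is finite. Every $p>p_c$ is regular with $q^*=1$, so that $G^*\to1$ under (1). There is $\bar q<1$ such that all minimizers of $\Phi_p$ are at most $\bar q$ for every $p<p_c$. Finally, $p_c\sim H_\theta/\log A$ as $\theta\to0$.*

When $p_c<1$, which holds for small $\theta$, the learning curve jumps to 1 at $p_c$. Describing the reward takes $SH_\theta$ nats, and a demonstrated action carries at most $\log A$ nats. For sparse rewards this counting bound is asymptotically attained. Transitions of this kind are known for binary and sparse perceptrons [2,9,12].

## 5 Dynamics Perturbations

The demonstrations still come from $P$, but the apprentice is now also given a dynamics $\tilde P$. Both values in its score are computed in $\tilde P$. We consider three cases, indexed by a number $\rho$:

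- $\rho=1$: $\tilde P=P$;
- $\rho=1/2$: the supports are kept, as in [16], and the weights are redrawn;
- $\rho=0$: $\tilde P$ is an independent Garnet.

The limit is described by a *one-state experiment*. Let $(Z,\tilde Z)$ and $(\xi,\tilde\xi)$ be two independent jointly Gaussian pairs of $\mathcal N(0,I_A)$ vectors, each with cross-covariance $\rho I_A$. With an independent $W_0\sim\mathcal N(0,I_A)$, put
$$Q=\sqrt\kappa\,(\sqrt q\,Z+\sqrt{1-q}\,\xi)+\sqrt{1-\kappa}\,W_0 .$$
Define $\tilde Q$ in the same way from $\tilde Z,\tilde\xi$ and the same $W_0$. Let
$$g_\rho(q)=\frac1{e_A}\,\mathbb E\max_a\mathbb E\big[\tilde Q_a\,\big|\,Z,\tilde Z,\operatorname{argmax}Q\big].$$
Notice that $g_1=1$ and $g_\rho(q)\ge\sqrt{\kappa q}$.

**Theorem 2.** *Assume (1), and let $\rho\in\{0,1/2,1\}$.*

*(a) $G_C\to p\,(1-\kappa+\kappa\rho)$.*

*(b) The best score of a policy chosen from $P$ and the true reward $R$, without access to the redrawn transitions, tends to $\sqrt{1-\kappa+\kappa\rho}$.*

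*(c) If $p$ is regular, then $G^*\to p\,g_\rho(q^*)+(1-p)\sqrt{\kappa q^*}$.*

For $\kappa=0$, perturbations cost nothing and classification remains optimal.

For $\kappa=1$ and $\rho=1/2$, a perfect copy of the expert scores $1/2$. No policy fixed before the perturbation scores more than $1/\sqrt2$, even if it is computed from the true reward. By Cor. 1, IRL scores at least $\sqrt{pc_A/(1+pc_A)}$ for regular $p$. It therefore beats every such policy when $pc_A>1$, for instance when $A=5$ and $p\ge0.6$.

The same lower bound holds on an entirely new Garnet, where fixed policies score 0. Above the threshold of Cor. 2, transfer is asymptotically perfect.

## 6 Conclusion and Perspectives

On Garnets with large branching, the worth of estimating a reward is determined by the share $\kappa$ of the future in the action values and by the minimizer of a scalar potential. The formulas agree with the qualitative findings of [16] for its two dense rewards, with and without perturbation.

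The analysis does not cover the exact setting of those experiments, which use $B\le5$, a single expert trajectory, and also sparse state-action rewards. With a large $B$, one step of look-ahead is asymptotically sufficient (Lemma 2), so the effects of deeper planning remain to be understood. It is also open whether the threshold of Cor. 2 can be reached in polynomial time.

## Appendix: Proofs

By symmetry, the demonstrated states are $1,\dots,n$. Let $X_s$ be the $A\times S$ matrix with rows $(P(\cdot|s,a)-\nu)/\sqrt b$. Put
$$Q_s=\sqrt\kappa\,X_sU+\sqrt{1-\kappa}\,W(s,\cdot),\qquad y_s=\operatorname{argmax}Q_s .$$
Define $\tilde X_s,\tilde Q_s$ from $\tilde P$. Each row $x$ of $X_s$ satisfies $\mathbb E|x|^2\le1$. It also satisfies $\mathbb E(x\cdot v)^2\le|v|^2/S$ for fixed $v$, because draws without replacement are negatively correlated. In particular $\mathbb EQ_{s,a}^2\le1$.

We use the symmetrization, contraction, Efron–Stein and Hoeffding inequalities [3]. We also use the I-MMSE identity [8]: for a square-integrable vector $V$ and an independent Brownian motion $\beta$,
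$$\frac{d}{d\lambda}I(V;\lambda V+\beta_\lambda)=\frac12\,\mathbb E\big|V-\mathbb E[V|\lambda V+\beta_\lambda]\big|^2 .$$

### A.1 From Values to One-Step Scores

**Lemma 1.** *(a) Let $v^1,\dots,v^j\in\mathbb R^S$ be jointly independent of $(X_s,\tilde X_s)$. Suppose that, in probability, their empirical means tend to 0, their empirical fourth moments are bounded, and $v^k\cdot v^l/S\to\Gamma_{kl}$. Then $(X_sv^k,\tilde X_sv^k)_k$ converges in law to a centered Gaussian family, independent across actions, with covariance $\Gamma\otimes\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$ for each action.*

*(b) The norm $\|X\|=\sup_{|v|\le1}\sum_{s,a}|(X_sv)_a|$ satisfies $\mathbb E\|X\|^2\le10A^2S$.*

*Proof.* (a) We may center the vectors. As $B^2/S\to0$, we may also draw the successors with replacement. The weights are $E_l/\sum_{l'}E_{l'}$ with i.i.d. standard exponential variables. Up to a factor tending to 1, $(X_sv)_a$ is therefore $(2B)^{-1/2}\sum_{l\le B}E_l\,v(s_l)$ with i.i.d. uniform $s_l$. Lyapunov's theorem applies. Redrawing only the weights gives the correlation $(\mathbb EE_l)^2/\mathbb EE_l^2=1/2$.

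(b) The $SA$ rows $x_l$ are independent. By symmetrization and contraction, with random signs $\varsigma_l$,
$$\mathbb E\|X\|\le A\sqrt S+2\,\mathbb E\Big|\sum_l\varsigma_lx_l\Big|\le3A\sqrt S .$$
Resampling $x_l$ decreases $\|X\|$ by at most $|x_l|$. So $\operatorname{Var}\|X\|\le SA$ by Efron–Stein. ∎

Subtracting from $U$ its empirical mean shifts the reward by a constant of expectation zero. This changes neither the expert nor the scores. The next lemma refers to this shifted reward.

**Lemma 2.** *With the supremum taken over stationary policies,*
$$\mathbb E\sup_\pi\Big|(1-\gamma)\nu^Tv^\pi-\frac1S\sum_{s,a}\pi(a|s)Q_{s,a}\Big|=O(\sqrt b).$$

*Proof.* Let $d^\pi$ be $v^\pi$ minus the centered state term of the reward. Then $\nu^Td^\pi=\nu^Tv^\pi$, and the Bellman equation reads $d^\pi=Q_\pi+\gamma P_\pi d^\pi$. Averaging it over the states bounds the quantity inside the supremum by $\sqrt b\,\|X\|\,|d^\pi|/S$. By Lemma 1(b), it remains to show that $\mathbb E\sup_\pi|d^\pi|^2=O(S)$.

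Define $M(s)$ as $\max_a|Q_{s,a}|$, but with the uncentered rows $P(\cdot|s,a)/\sqrt b$. Then $\mathbb EM(s)^2\le A$. Let
$$\Lambda_0=0,\qquad\Lambda_{k+1}=M+\gamma\max_aP_a\Lambda_k,\qquad\Lambda=\lim_k\Lambda_k .$$
For all $\pi$ and $s$, we have $|d^\pi(s)|\le\Lambda(s)+|\nu^TU|/((1-\gamma)\sqrt b)$. The last term tends to 0 in $L^2$.

Consider first the same recursion on a tree, where all successors are distinct and carry independent subtrees. There, $P_a\Lambda_k$ has mean $\mathbb E\Lambda_k$ and variance $b\operatorname{Var}\Lambda_k$. Hence
$$\|\Lambda_{k+1}\|_{L^2}\le\sqrt A+\gamma(1+\sqrt{Ab})\,\|\Lambda_k\|_{L^2}.$$
For large $B$ these norms are bounded uniformly in $k$ and $B$.

In the Garnet, sub-Gaussianity gives $\|\max_sM(s)\|_{L^4}=O(\log S)$. Take $T=\lceil C\log\log S\rceil$ with $C$ large. Then $\Lambda-\Lambda_T\le\gamma^T\max M/(1-\gamma)$ tends to 0 in $L^2$. The neighborhood of depth $T+1$ of a state can be coupled with the tree, except on an event of probability at most $(AB)^{2T+4}/S=S^{-1+o(1)}$. On that event, use $\Lambda\le\max M/(1-\gamma)$ and Cauchy–Schwarz. Thus $\mathbb E\Lambda(s)^2=O(1)$. ∎

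Lemma 2 applies to $\tilde P$ too, and $Q_s$ converges in law to $\mathcal N(0,I_A)$. So, uniformly over apprentices,
$$e_A\,G=\mathbb E\,\frac1S\sum_{s,a}\hat\pi(a|s)\,\tilde Q_{s,a}+o(1).\tag{2}$$
As the expert maximizes $\nu^Tv^\pi$, the average of $\max_aQ_{s,a}-Q_{s,\pi_E(s)}$ tends to 0 in $L^1$. The two largest coordinates of a Gaussian vector differ almost surely. Hence
$$\frac1S\,\mathbb E\,\#\{s:\pi_E(s)\ne y_s\}\to0.\tag{3}$$

### A.2 An Auxiliary Estimation Problem

Fix $\varepsilon\in(0,1)$. The *smoothed label* $y_s^\varepsilon$ is the argmax of $\sqrt{1-\varepsilon}\,Q_s+\sqrt\varepsilon\,N_s$, with fresh standard Gaussian $N_s$, replaced with probability $\varepsilon$ by a uniform action. For $\lambda,\eta\ge0$ and independent Brownian motions $\beta,\beta'$, define the side observations
$$O_\lambda=\lambda U+\beta_\lambda,\qquad O'=\eta W+\beta'_\eta .$$
The parameter $\eta$ may vary with $S$ in a bounded set. Passing to subsequences, we assume that it converges.

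Let $\mathcal G_k$ be generated by $P,\tilde P,O_\lambda,O'$ and $y^\varepsilon_1,\dots,y_k^\varepsilon$. Given $X_sU=z$ and $O'_s=o$, the smoothed label equals $y$ with a probability $f_y(z,o)\ge\varepsilon/A$, which is continuous in $(z,o)$. The law of $U$ given $\mathcal G_k$ is the normalized integrand of
$$\mathcal Z_k(\lambda)=\int e^{O_\lambda\cdot u-\lambda|u|^2/2}\prod_{s\le k}f_{y_s^\varepsilon}(X_su,O_s')\,\mu^{\otimes S}(du).$$
Write $m$ and $\Sigma$ for its mean and covariance. Put
$$F_k(\lambda)=\frac{\mathbb E\log\mathcal Z_k}S,\qquad q_k(\lambda)=\frac{\mathbb E|m|^2}S,\qquad \omega_k(\lambda)=\mathbb E\Big|\frac{|m|^2}S-q_k(\lambda)\Big|+\frac{\mathbb E\operatorname{tr}\Sigma^2}{S^2}.$$
Finally, define $h_\varepsilon$ as $h$, with the argmax replaced by a uniform action with probability $\varepsilon$.

**Lemma 3.** *The functions $h_\varepsilon$ and $h$ are continuous, concave and decreasing. All slopes of $h$ are at most $-c_A/2$, and $h_\varepsilon\to h$ uniformly as $\varepsilon\to0$.*

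*Proof.* Realize the label as the randomized argmax of $\zeta_1$, where $\zeta$ is a Brownian motion in $\mathbb R^A$. Let $M_y(t,\zeta_t)$ be its conditional law. For $t<1$, Itô's formula gives
$$-h_\varepsilon'(t)=\frac12\,\mathbb E\sum_y\frac{|\nabla M_y|^2}{M_y}.$$
The pair $(M_y,\nabla M_y)$ is a martingale and $(u,v)\mapsto|v|^2/u$ is convex. So the right side is nondecreasing in $t$.

Given that the argmax is $y$, the mean of $\zeta_1$ is $e_A$ on coordinate $y$ and $-e_A/(A-1)$ elsewhere. Hence $-h'_\varepsilon(0)=(1-\varepsilon)^2c_A/2$. Continuity follows from that of the martingale $M_y$. Uniform convergence follows from the uniform continuity of entropy, and it transfers the other properties to $h$. ∎

**Lemma 4.** *The function $q_k$ is nondecreasing and $F_k'=q_k/2$. For every $L$, $\int_0^L\omega_k\to0$ uniformly in $k\le S$ and in $\eta$.*

*Proof.* With the innovation Brownian motion $\hat\beta$, the filtering equations in $\lambda$ are
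$$dm=\Sigma\,d\hat\beta,\qquad d\log\mathcal Z_k=\tfrac12|m|^2d\lambda+m\cdot d\hat\beta .$$
They give the first claims, as well as $\int_0^L\mathbb E\operatorname{tr}\Sigma^2\le S$.

Next, we bound the variance of $\log\mathcal Z_k$. Resampling the rows, the $W$-values and the noises of one state changes it by at most $\log(A/\varepsilon)$. Now resample $(U(j),\beta_\lambda(j))$, and let $\Delta O$ be the change in $O_\lambda(j)$. An argmax ignores common shifts. So only the labels of the $d_j$ states having $j$ as a successor can change. By Jensen's inequality, $\log\mathcal Z_k$ decreases by at most $|\Delta O|\,|m(j)|+d_j\log(A/\varepsilon)$. The second moment of this bound is $O(B^2)$. Efron–Stein gives $\operatorname{Var}\log\mathcal Z_k=O(SB^2)$ for fixed $\varepsilon$ and bounded $\lambda$.

By the second filtering equation, for fixed $w>0$, the variance of $(wS)^{-1}\int_\lambda^{\lambda+w}|m_t|^2dt$ tends to 0. As $m$ is a martingale, this variable is within $2\sqrt{q_k(\lambda+w)-q_k(\lambda)}$ of $|m_\lambda|^2/S$ in $L^1$. The integral of this bound over $[0,L]$ is at most $2\sqrt{Lw}$. Let $w\to0$. ∎

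**Lemma 5.** *Consider any sequence of parameters with $\omega_k(\lambda)\to0$ and $q_k(\lambda)\to q$, and let $s>k$. Then $(X_sm,\tilde X_sm)$ converges in law to $\sqrt q\,(Z,\tilde Z)$. The law of $(X_s(U-m),\tilde X_s(U-m))$ given $\mathcal G_k$ converges in probability to that of $\sqrt{1-q}\,(\xi,\tilde\xi)$.*

*Proof.* Let $U'$ be an independent copy of $U$ given $\mathcal G_k$. We have
$$\mathbb E\big((U-m)\cdot(U'-m)\big)^2=\mathbb E\operatorname{tr}\Sigma^2=o(S^2),\qquad \mathbb E|m\cdot(U-m)|\le\sqrt S\,(\mathbb E\operatorname{tr}\Sigma^2)^{1/4}=o(S).$$
Moreover $|U|^2/S\to1$. So the normalized Gram matrix of $(m,U-m,U'-m)$ tends to $\operatorname{diag}(q,1-q,1-q)$. These vectors are independent of $(X_s,\tilde X_s)$, and they meet the other conditions of Lemma 1(a) by Jensen's inequality. Their images are therefore asymptotically independent Gaussian pairs.

Let $\varphi$ be bounded, continuous and centered under the claimed conditional limit. The second moment of its conditional expectation equals the expected product of its values at the images of $U-m$ and $U'-m$. This tends to 0. ∎

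From now on, a quantity is called *negligible* if it vanishes when we let $S\to\infty$, then $\varepsilon\to0$, then a further parameter $\ell\to0$.

**Lemma 6.** *Let $k/S\to p$, $\lambda\in[\ell,2\ell]$ and $\eta\le2\ell$. The distance from $q_k(\lambda)$ to the interval spanned by the minimizers of $\Phi_p$ is negligible.*

*Proof.* With $\eta$ at its limit, put
$$\Psi(q)=-h_\varepsilon\Big((1-\varepsilon)\Big(\kappa q+(1-\kappa)\frac\eta{1+\eta}\Big)\Big),\qquad\Psi^*(a)=\max_{q\in[0,1]}\{aq-\Psi(q)\}.$$
By Lemma 3, $\Psi'$ is nonnegative, nondecreasing and bounded on $[0,1]$.

The quantity $S(F_{j+1}-F_j)$ equals $-H(y^\varepsilon_{j+1}|\mathcal G_j)$. By Lemma 5, it is close to $\Psi(q_j)$ whenever $S$ is large and $\omega_j$ is small. So Lemma 4 gives
$$F_{j+1}(\lambda)=F_j(\lambda)+\frac{\Psi(q_j(\lambda))+\Delta_j(\lambda)}S,\qquad\max_{j<S}\int_0^L|\Delta_j|\to0\quad\text{for every }L.\tag{4}$$
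By I-MMSE, $F_0(\lambda)=\lambda/2-i(\lambda)$. This function is convex with slopes in $[0,1/2]$, so it equals $\max_q\{\lambda q/2-J(q)\}$. We claim that, for every fixed $\lambda\ge0$,
$$F_k(\lambda)\to\mathcal F(\lambda):=\max_{q\in[0,1]}\{\lambda q/2-J(q)+p\Psi(q)\}.\tag{5}$$
All these functions are $\frac12$-Lipschitz. It is thus enough to prove both inequalities up to errors that vanish in $L^1$ on bounded intervals.

*Upper bound.* Set $\lambda_k=\lambda$. Going downwards, set $a_j=\Psi'(q_j(\lambda_{j+1}))$ and $\lambda_j=\lambda_{j+1}+2a_j/S$. By (4) and the convexity of $F_j$,
$$F_{j+1}(\lambda_{j+1})\le F_j(\lambda_j)+\frac{\Delta_j(\lambda_{j+1})-\Psi^*(a_j)}S .$$
Summing over $j<k$, we obtain
$$F_k(\lambda)\le\max_q\Big\{\frac{\lambda q}2-J(q)+\frac1S\sum_j\big(a_jq-\Psi^*(a_j)\big)\Big\}+\frac1S\sum_j\Delta_j(\lambda_{j+1}).$$
Each term $a_jq-\Psi^*(a_j)$ is at most $\Psi(q)$. The map $\lambda\mapsto\lambda_{j+1}$ is increasing, does not decrease distances, and moves points by a bounded amount. So the last sum vanishes in $L^1$ by (4).

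*Lower bound.* Fix $q$, and set $a=\Psi'(q)$ and $\lambda_j=\lambda+2a(k-j)/S$. We have $\Psi(q_j)\ge aq_j-\Psi^*(a)$. With (4) and convexity, this gives
$$F_{j+1}(\lambda_{j+1})\ge F_j(\lambda_j)+\frac{\Delta_j(\lambda_{j+1})-\Psi^*(a)-a\,[q_j(\lambda_j)-q_j(\lambda_{j+1})]}S .$$
The integral of the bracket over $\lambda$ is at most $2a/S$. Sum over $j$, and use $F_0(\lambda_0)\ge\lambda_0q/2-J(q)$ and $aq-\Psi^*(a)=\Psi(q)$. This proves (5).

Finally, by convexity, $q_k(\lambda)/2$ lies between the mean slopes of $F_k$ on $[0,\ell]$ and on $[2\ell,3\ell]$. So the limit points of $q_k(\lambda)$ lie between a maximizer in (5) at $0$ and a maximizer at $3\ell$. As $\varepsilon,\ell\to0$, the objective in (5) differs from $-\Phi_p$ by a uniformly vanishing function. As $\Phi_p$ is lower semicontinuous, these maximizers approach the set of its minimizers. ∎

### A.3 Back to the Demonstrations

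Let $m^\circ=\mathbb E[U|P,D]$ and $\Theta=(U,W)$. Let $\mathcal G^+$ be generated by $\mathcal G_n$ and $D$.

**Lemma 7.** *Let $p$ be regular. There are $(\lambda,\eta)\in[\ell,2\ell]^2$, depending on $S$, such that $\omega_{n-1}+\omega_n\to0$ and both*
$$\frac1S\,\mathbb E\big|\mathbb E[\Theta|\mathcal G^+]-\mathbb E[\Theta|\mathcal G_n]\big|^2\qquad\text{and}\qquad\frac1S\,\mathbb E\big|m^\circ-\mathbb E[U|\mathcal G_n]\big|^2$$
*are negligible. Moreover $\mathbb E|m^\circ|^2/S\to q^*$.*

*Proof. Step 1: the true labels add little.* By (3), the law of large numbers and Fano's inequality, there is $\delta=\delta(\varepsilon)$, tending to 0 with $\varepsilon$, with two properties. With probability tending to 1, the true and smoothed labels differ in at most $\delta S$ places. For large $S$, $H(D|y^\varepsilon_1,\dots,y_n^\varepsilon)\le\delta S$.

Let $\mathcal H$ be generated by the variables of $\mathcal G_n$ other than $O_\lambda$. Applying I-MMSE with and without $D$, we get
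$$\frac12\int_0^{2\ell}\mathbb E\big|\mathbb E[U|\mathcal G^+]-\mathbb E[U|\mathcal G_n]\big|^2d\lambda=I(U;O_{2\ell}|\mathcal H)-I(U;O_{2\ell}|\mathcal H,D)=I(D;O_{2\ell}|\mathcal H)\le\delta S .$$
The same holds for $W$ and $\eta$. So the first quantity of the lemma is at most $8\delta/\ell$ on at least half of $[\ell,2\ell]^2$. By Lemma 4, this set contains points with $\omega_{n-1}+\omega_n\to0$. We choose such points. By Lemma 6 and Pythagoras' theorem,
$$\frac1S\,\mathbb E\big|\mathbb E[U|\mathcal G^+]\big|^2-q^*\quad\text{is negligible.}\tag{6}$$

*Step 2: the side observations can be guessed.* We show that $\liminf\mathbb E|m^\circ|^2/S\ge q^*$. We may assume $q^*>0$, which forces $\kappa>0$.

Hold out $\lfloor\tau S\rfloor$ demonstrated states, for a small $\tau>0$. Consider the auxiliary problem on the others, with $\eta=0$ and with $\lambda\in[\ell,2\ell]$ such that $\omega\to0$. Let $v(y,o)$ be its posterior mean for labels $y$ and side observation $o$, centered and rescaled to norm $\sqrt S$. Discard this vector if it is undefined or if its empirical fourth moment exceeds a large constant depending on $\mu$ and $q^*$.

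The minimizers of $\Phi_{p-\tau}$ tend to $q^*$ as $\tau\to0$. Fix $\iota>0$, and take $\tau$, then $\varepsilon,\ell$, small enough. Call a vector $v$ *good* if it is not discarded and $v\cdot U/S\ge\sqrt{q^*}-\iota$. Then $v(y^\varepsilon,O_\lambda)$ is good with probability tending to 1. This follows from Lemma 6, the Gram matrix computed in Lemma 5, and the bound $\sum_jm(j)^4\le\mathbb E[\sum_jU(j)^4|\mathcal G_k]$.

The apprentice draws $\lceil e^{3\lambda S}\rceil$ independent vectors $o\sim\mathcal N(0,\lambda I)$. It lists $v(y,o)$ for these $o$ and for all $y$ within Hamming distance $\delta S$ of its labels. By Cauchy–Schwarz, an event of probability at least $1/2$ under $\mathcal N(\lambda U,\lambda I)$ has probability at least $e^{-\lambda|U|^2}/4$ under $\mathcal N(0,\lambda I)$. So the list contains a good vector with probability tending to 1.

The apprentice then selects the listed $v$ for which $\operatorname{argmax}X_sv=\pi_E(s)$ holds most often on the held-out states. With probability tending to 1, its list is contained in the one built from all $y$ within distance $2\delta S$ of $y^\varepsilon$. Given $U$, this larger list is independent of the held-out pairs $(X_s,y_s)$, which are i.i.d. The logarithm of its size, divided by $S$, is negligible. We apply Hoeffding's inequality, a union bound, (3) and Lemma 1(a). For fixed $\tau$, with probability tending to 1, every agreement rate is within a negligible distance of
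$$\chi(\sqrt\kappa\,v\cdot U/S).$$
Here $\chi(c)$ is the probability that two $\mathcal N(0,I_A)$ vectors of correlation $c$ have the same argmax.

The function $\chi$ is continuous and strictly increasing on $[-1,1]$. Indeed, given $Z$, the probability that $tZ+\xi$ has the same argmax as $Z$ is strictly increasing in $t\in\mathbb R$. So, for small $\varepsilon,\ell$, the selected vector satisfies $v\cdot U/S\ge\sqrt{q^*}-2\iota$ with probability tending to 1. It depends only on $P$, $D$ and independent randomness. Therefore
$$\mathbb E[v\cdot U]=\mathbb E[v\cdot m^\circ]\le(S\,\mathbb E|m^\circ|^2)^{1/2},$$
which proves the claim as $\iota\to0$.

*Step 3.* By Pythagoras' theorem, $\mathbb E|\mathbb E[U|\mathcal G^+]-m^\circ|^2=\mathbb E|\mathbb E[U|\mathcal G^+]|^2-\mathbb E|m^\circ|^2$. By (6) and Step 2, this quantity divided by $S$ is negligible, and $\mathbb E|m^\circ|^2/S\to q^*$. Step 1 then gives the remaining assertion. ∎

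### A.4 Proofs of Th. 1 and Th. 2

*Regularity.* The function $p\mapsto\min\Phi_p$ is concave, so it is differentiable outside a countable set. At a point of differentiability, all minimizers have the same value of $h(\kappa q)$. For $\kappa>0$ they coincide, by Lemma 3. For $\kappa=0$ the only minimizer is 0, because $J(0)=0$ and $i'(0)=1/2$ gives $J(q)>0$ for $q>0$.

The estimation error in Th. 1 is given by Lemma 7. The scores in Th. 1 are the case $\rho=1$ of Th. 2, which we now prove.

*Part (a).* The model is invariant under a relabeling of the actions of each state. At an undemonstrated state, this gives $\mathbb E[\tilde Q_{s,a}|D]=0$. At a demonstrated state, this conditional mean equals $\mathbb E\tilde Q_{s,\pi_E(s)}$ for the demonstrated action, and $-1/(A-1)$ times that number for the others. By (3) and Lemma 1(a), $\mathbb E\tilde Q_{s,\pi_E(s)}\to(1-\kappa+\kappa\rho)e_A$. We conclude with (2).

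*Part (b).* By (2), the best such policy is asymptotically greedy for $\mathbb E[\tilde Q_s|P,R]$. This vector converges in law to $\mathcal N(0,(1-\kappa+\kappa\rho)I_A)$. This is clear for $\rho\in\{0,1\}$. For $\rho=1/2$, the expected weights are all $1/B$, and $1/(Bb)\to1/2$.

*Part (c), upper bound.* For a $\sigma$-field $\mathcal G$ containing $\tilde P$, put
$$\mathcal V(\mathcal G)=\mathbb E\,\frac1S\sum_s\max_a\mathbb E[\tilde Q_{s,a}|\mathcal G].$$
By (2), $e_AG^*\le\mathcal V(\mathcal G^+)+o(1)$. The vector $\tilde Q_s$ is linear in $\Theta$. So Lemmas 1(b) and 7 show that $\mathcal V(\mathcal G^+)-\mathcal V(\mathcal G_n)$ is negligible.

By Lemmas 5 and 6, an undemonstrated state contributes $e_A\sqrt{\kappa q^*}$ to the average $\mathcal V(\mathcal G_n)$, up to a negligible term. By symmetry, each demonstrated state contributes
$$\mathbb E\sum_y\max_a\mathbb E\big[\tilde Q_{n,a}\mathbf 1\{y_n^\varepsilon=y\}\,\big|\,\mathcal G_{n-1}\big].$$
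Take a subsequence on which $q_{n-1}(\lambda)\to q$. By Lemma 5 and the bound on second moments, this contribution converges to the same expression for the one-state experiment, with a smoothed label and with $W_0$ observed at signal-to-noise ratio $\eta$. That expression is continuous in $(q,\varepsilon,\eta)$, since ties have probability zero. At $(q^*,0,0)$ it equals $e_Ag_\rho(q^*)$. Lemma 6 ends the proof of the upper bound.

*Part (c), lower bound.* Take a regular $p'<p$, with minimizer $q'$, and an integer $K$ with $p(1-1/K)>p'$. Split the states into $K$ folds that share the demonstrated states equally. For each fold, compute $m^\circ$ from $\lfloor p'S\rfloor$ demonstrations outside it.

In the one-state experiment at $q'$, choose two nearly optimal randomized decision rules that are Lipschitz in $(\sqrt{q'}Z,\sqrt{q'}\tilde Z)$. The first one uses the label and the second one does not. They exist because Lipschitz functions are dense in $L^2$. At a state $s$ of the fold, the apprentice applies a rule to $(X_sm^\circ,\tilde X_sm^\circ)$. It uses the first rule, with the label $\pi_E(s)$, if $s$ is demonstrated, and the second rule otherwise.

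In (2), replace $\pi_E(s)$ by $y_s$, and replace $m^\circ$ by the auxiliary posterior mean $m$ of the same training set. By (3), Lemma 1(b) and Lemma 7, the action probabilities change by a negligible amount on average. As $\mathbb E\tilde Q_{s,a}^2\le1$, so does the score.

Now $(m,U)$ is independent of the rows and the $W$-values of the fold. By Lemmas 5 and 6, the score is therefore that of the two rules in the one-state experiment, up to a negligible term. Hence
$$\liminf G^*\ge p\,g_\rho(q')+(1-p)\sqrt{\kappa q'} .$$
Let $p'\uparrow p$. Then $q'\to q^*$, which ends the proof. ∎

### A.5 Proofs of the Corollaries

*Corollary 1.* Part (a) is Th. 1 with $\kappa=0$.

For $q<1$, the supremum defining $J(q)$ is attained at an $r$ with $2i'(r)=1-q$, and $r/2$ is a subgradient of $J$ at $q$. Comparing with the best linear estimator, I-MMSE gives $2i'(r)\le1/(1+r)$. So $J'(q)\le q/(2(1-q))$ almost everywhere, with equality for Gaussian $\mu$. By Lemma 3,
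$$2\Phi_p'(q)\le\frac q{1-q}-x .$$
This is negative for $q<x/(1+x)$, which proves (b).

The same bound shows that the Gaussian potential minus $\Phi_p$ is nondecreasing on $[0,1)$. A Gaussian minimizer $q>q^*$ would thus satisfy $\Phi_p(q)\le\Phi_p(q^*)$, against regularity. This proves (c). ∎

*Corollary 2.* We first bound $h$ from below. Concavity gives $h(q)\ge(1-q)\log A$. Next, an entropy is at least the probability that two independent draws differ, so $h(q)\ge1-\chi(q)$. As in [11], rotate a Gaussian vector into an independent one in $j=\lceil\pi/(2\arccos q)\rceil$ equal steps. A union bound gives $1/2\le1-\chi(0)\le j(1-\chi(q))$. Therefore
$$h(q)\ge\max\Big\{(1-q)\log A,\ \frac{\sqrt{1-q}}{2\pi}\Big\}.\tag{7}$$

Next, $H_\theta-i(r)$ is the expectation of $\log(1+z)$, where $z$ denotes the posterior odds against the true value of $U_0$. Fix $\sigma\in(0,1)$ and put $K=1/(\sigma(1-\sigma))$. Use $\log(1+z)\le z^\sigma/\sigma$ for the common value, and the same bound with $1-\sigma$ for the rare value. The two values are at least $\theta^{-1/2}$ apart, so a Gaussian integral gives
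$$H_\theta-i(r)\le K\theta^\sigma e^{-r/(2K\theta)} .$$
Choose $r/2=\theta\,[\sigma^{-1}\log\frac1\theta+K\log\frac1{1-q}]$ in the definition of $J$. We obtain
$$H_\theta-J(q)\le\theta(1-q)\Big[\frac1\sigma\log\frac1\theta+K+K\log\frac1{1-q}\Big].\tag{8}$$
By (7) and (8), the ratio defining $p_c$ is bounded and tends to 0 as $q\to1$.

We have $\Phi_p(1)=H_\theta$. For $p>p_c$, it follows that 1 is the only minimizer. For $p<p_c$, it is not a minimizer, and at every minimizer the ratio is at least $p$. So the minimizers stay away from 1, uniformly for $p\in[p_c/2,p_c)$. This extends to smaller $p$, because $h$ is strictly decreasing and the minimizers are thus nondecreasing in $p$.

Finally, taking $q=0$ for the lower bound and using (7) and (8) for the upper bound,
$$\frac{H_\theta}{\log A}\le p_c\le\frac{\theta\log(1/\theta)}{\sigma\log A}+O(K\theta).$$
Let $\theta\to0$, then $\sigma\to1$. ∎
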